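# Entropy or Guesswork: The Inference Cost of Class Incremental Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Class incremental learning* (CIL) can be solved by training one out-of-distribution (OOD) detector per task and consulting the detectors in turn. The cost of a prediction then grows linearly with the number of tasks $T$. We ask how much can be saved by routing the test instance through a tree of auxiliary classifiers, taken from any class of finite VC dimension $d$. There are only two possibilities. Either $O(\log T)$ classifiers reproduce the original predictor at every input, or there are tasks on which no tree of depth $q$ has accuracy noticeably above $(dq+1)/T$. For weighted tasks, the optimal expected cost has the order of either the entropy or the guesswork of the weights. For some learnable OOD detectors, the second case holds for every auxiliary class. The proof also sharpens Moshkov's $O(\log^{1+\varepsilon}n)$ bound on decision tree depth to the optimal $O(\log n)$.

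## 1. Introduction

A CIL system receives tasks $1,\dots,T$ with disjoint sets of classes, and must classify a test instance without being told its task. Kim et al. (2023) reduced the learnability of CIL to that of OOD detection. Each task gets a model, protected from later changes, that either names one of the task's classes or rejects the input. Their proof combines these models as follows.

**Definition 1.1 (Cascade).** Identify the OOD head of task $k$ with the set $h_k\subseteq\mathcal X$ of inputs it accepts. The *cascade* of $h_1,\dots,h_T$ maps $x$ to the least $k$ with $x\in h_k$, and to the OOD label $O$ if there is none. The selected model then predicts the class.

Let $\pi_k$ be the weight of task $k$. After the last task, the analysis in their Theorem 3.7 multiplies the error by $\sum_t(\pi_t+\dots+\pi_T)=\sum_k k\pi_k$. This number has a second meaning: it is the expected number of heads that a cascade of perfect detectors evaluates. For the best ordering, it is the *guesswork* of $\pi$ (Massey, 1994), which is $(T+1)/2$ for equal weights. Their algorithm ROW evaluates all $T$ task networks. Yet a task-id carries at most $\log T$ bits. **How many networks must a test instance pass through?**

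To make the question precise, we allow the system to build additional networks of bounded capacity, called *gates*, and to evaluate them adaptively.

**Definition 1.2 (Router).** Let $\mathcal G$ be a class of binary functions on $\mathcal X$. A *router* $\tau$ is a finite binary decision tree with a gate from $\mathcal G$ at each internal node and a label at each leaf. We write $\tau(x)$ for its output, $\mathrm{cost}_\tau(x)$ for the number of gates evaluated on $x$, and $|\tau|$ for its depth.

Without a capacity bound, one gate could compute the union of half of the heads. We therefore require $\mathcal G$ to be a fixed class of finite VC dimension. No geometric structure is assumed. The contributions are the following.

(1). **A gap theorem.** Suppose that, for a single value of $m$, any $m$ tasks admit a router that is slightly better than checking $d$ tasks per gate. Then any $T$ tasks admit an error-free router of depth $O(\log T)$. Worst-case costs such as $\log^2T$, $\sqrt T$ and $T/\log T$ never occur.

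(2). **Entropy or guesswork.** In the favorable case, every cascade can be replaced by an identical predictor that reaches task $k$ after $O(\log(k+1))$ gates. Otherwise, the best-ordered cascade is optimal in the worst case, up to a factor $d$ and one extra evaluation.

(3). **Learnability does not give fast inference.** There are OOD heads of VC dimension 2, learnable without replay, for which no gate class gives sublinear cost.

(4). **An optimal bound for decision trees.** The "almost logarithmic" case of Moshkov's classification is exactly logarithmic.

## 2. Related Work

On the **theoretical side**, Kim et al. (2022; 2023) relate the error of CIL to that of OOD detection, whose learnability is studied by Fang et al. (2022). These works do not bound the cost of inference.

The closest results concern query complexity. Moshkov (2022, Proposition 1) states that determining the values of $n$ attributes from an infinite class takes worst-case depth either $n$ or $O(\log^{1+\varepsilon}n)$. Kane et al. (2017) prove a logarithmic-versus-linear dichotomy for active learning, when each query is determined by a bounded number of examples. In both, the basic problem is to recover all $n$ bits. Our hypothesis is much weaker. The router may assume that the input belongs to a known task, may know the distributions, may use gates that depend on all tasks, and may be wrong most of the time.

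Logarithmic depth is classical for hyperplanes (Clarkson, 1987; Meiser, 1993). It follows for families definable in distal structures from the cutting lemma of Chernikov et al. (2020). These constructions start from a cell decomposition. We derive the required decomposition from the existence of weak routers.

Our proofs borrow several tools. Double sampling and $\varepsilon$-nets are used as in Haussler and Welzl (1987). Combining duality with sparsification in the dual class follows Chernikov and Simon (2015) and Moran and Yehudayoff (2016). Random isolation is due to Valiant and Vazirani (1986). Chernikov and Starchenko (2018) used lines over finite fields as an obstruction to distality.

On the **empirical side**, Expert Gate selects a task with one autoencoder per task (Aljundi et al., 2017), and SupSup includes a binary search over tasks (Wortsman et al., 2020). Recent systems study routing among hundreds of tasks (Lou et al., 2026) and the cost of the extra forward passes (Kang, 2026). Choromanska and Langford (2015) learn label trees of logarithmic depth, with guarantees under a weak-learning assumption at each node.

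## 3. Routability of CIL

The intuition is as follows. Draw $m$ tasks at random from a large pool and build a router for them. A gate that treats almost the whole pool alike can typically single out at most $d$ of the drawn tasks, even if it was chosen after seeing them. A router of depth $q$ that serves more than $dq+1$ tasks must therefore split the whole pool, including tasks it was not built for. A bounded number of such routers then rules out a constant fraction of the pool. Appendix A contains all proofs.

*Table 1. Notation. Logarithms are base 2.*

| Notation | Description |
|---|---|
| $\mathcal G$, $\mathcal H$ | classes of gates and of OOD heads, with $\mathcal H\subseteq\mathcal G$ |
| $d,\ d^*\ge1$ | integer upper bounds on the VC and dual VC dimensions of $\mathcal G$ |
| $R_k$, $D_k$ | region of task $k$, and a finitely supported distribution on it |
| $\pi_{(1)}\ge\pi_{(2)}\ge\cdots$ | task weights in decreasing order |
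| $\mathrm{Ent}(\pi)$ | $\sum_k\pi_k\log(1/\pi_k)$ |
| $\mathrm{Guess}(\pi)$ | $\sum_k k\,\pi_{(k)}$ |

We take $\mathcal G$ to be closed in the product topology of $\{0,1\}^{\mathcal X}$. Finite classes are closed, and taking the closure does not change the restriction of $\mathcal G$ to any finite set. Closedness is used only to pass from finite sets of inputs to all of $\mathcal X$.

A *system* is a tuple $(R_1,\dots,R_T)$ of nonempty regions such that, for any two, some gate contains one and is disjoint from the other. A *family* $\mathcal F$ is a set of systems that is closed under deleting regions. The main example is $\mathcal F(\mathcal H)$, which consists of all systems with

$$R_k\subseteq h_k\setminus\bigcup_{j\ne k}h_j\qquad\text{for some }h_1,\dots,h_T\in\mathcal H.$$

We call the right-hand side the *private region* of $h_k$. Thus $\mathcal F(\mathcal H)$ describes separated tasks that each have a perfect OOD detector, as in Kim et al. (2023).

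**Definition 3.1 (Weak Closed-World Routability).** Let $m\ge2$ and $t\ge d$ be integers and let $0<\beta\le1$. A system is *$(m,t,\beta)$-routable* if, **(i)** for every set $S$ of $m$ of its tasks and **(ii)** for all distributions $D_k$ on their regions, some router satisfies

$$\sum_{k\in S}D_k[\tau(x)=k]\ \ge\ t|\tau|+1+\beta. \tag{1}$$

A family is *weakly routable* if, for some $m$ and $\beta$, all its systems are $(m,d,\beta)$-routable.

For a family, this is a condition on its systems of one size $m$. For comparison, a cascade stopped after $q$ heads already serves $q+1$ tasks. The property one would like to have is far more demanding.

**Definition 3.2 (Exact Closed-World Routability).** A router is *exact* if it outputs $k$ on all of $R_k$, for every $k$. A family is *exactly routable* if, for some $C$ and all $T$, each of its systems with $T$ tasks has an exact router of depth at most $C\log T$.

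**Theorem 3.3 (Definition 3.1 implies Definition 3.2).** *Every $(m,t,\beta)$-routable system with $T$ tasks has an exact router of depth at most $C\log T$, where $C$ depends only on $d$, $m$ and $\beta$. If $t\ge2d$, one can take $C=\tilde O(d^*m^8/\beta^4)$.*

Negating Definition 3.1 gives a lower bound that holds for all weights and depths at once.

**Corollary 3.4.** *Every family satisfies exactly one of the following.*

**(I)** *It is exactly routable.*

**(II)** *For every $T\ge2$ and $\delta>0$, it has a system with distributions $D_1,\dots,D_T$ such that, for all weights $\pi$, all possibly randomized routers $\tau$ and all integers $q\ge0$,*

$$\Pr_{k\sim\pi,\ x\sim D_k}\big[\tau(x)=k\ \text{ and }\ \mathrm{cost}_\tau(x)\le q\big]\ \le\ \sum_{i\le dq+1}\pi_{(i)}+\delta. \tag{2}$$

*In case (II) with equal weights, accuracy $a$ requires expected cost at least $(a-\delta-1/T)_+^2\,T/(2d)$.*

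The router in (2) may know the distributions. More data, unlimited replay and joint retraining therefore cannot avoid the bound.

Theorem 3.3 is also informative for finite classes. Let $m^*$ be the least $m$ for which all systems of the family are $(m,2d,1)$-routable. For $2\le T<m^*$, the failure of (1) gives a system whose exact routers have depth above $(T-2)/(2d)$. For every $T$, depth $\tilde O(d^*(m^*)^8)\log T$ suffices.

So far the input was promised to lie in a known region. Learned heads can overlap, and a test instance can be OOD. The next definition drops the promise.

**Definition 3.5 (Exact Open-World Routability).** The class $\mathcal H$ is *open-world routable* if there is a $C$ with the following property. For all $h_1,\dots,h_T\in\mathcal H$, some router **(i)** agrees with their cascade at every $x\in\mathcal X$, and **(ii)** has cost at most $C\log(k+1)$ when the output is $k$, and at most $C\log(T+1)$ when it is $O$.

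**Theorem 3.6 (Definition 3.2 implies Definition 3.5).** *If $\mathcal F(\mathcal H)$ is exactly routable, then $\mathcal H$ is open-world routable.*

The reverse implications are immediate, so the three definitions are equivalent for OOD heads. The router computes the same function as the cascade, so every risk bound for the cascade holds for it unchanged.

We can now answer the opening question. Let $Q(\pi)$ be the least expected cost of a router with error zero, in the worst case over systems in $\mathcal F(\mathcal H)$ and distributions on them.

**Corollary 3.7 (Entropy or Guesswork).** *Suppose $\mathcal F(\mathcal H)$ has systems of every size. Then either, for some $C$,*

$$\mathrm{Ent}(\pi)\le Q(\pi)\le C\,(1+\mathrm{Ent}(\pi))\qquad\text{for all }T\text{ and }\pi,$$

*or*

$$\frac{\mathrm{Guess}(\pi)-1}{d}\le Q(\pi)\le\mathrm{Guess}(\pi)\qquad\text{for all }T\text{ and }\pi.$$

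One might hope that learnable heads always fall in the first case once the gates are rich enough. They do not.

**Theorem 3.8 (OOD learnability does not imply Definition 3.1).** *There is a class $\mathcal H$ of VC dimension 2 with the following properties.*

**(i)** *On every system in $\mathcal F(\mathcal H)$, heads trained separately on $n$ samples per task give a cascade with expected task-id error at most $2/(n+1)$.*

**(ii)** *For every gate class $\mathcal G\supseteq\mathcal H$ of finite VC dimension, $\mathcal F(\mathcal H)$ is in case (II).*

## 4. Proposed Method

In case (I), the proofs describe a way to compile a trained system. It has three steps.

**1) Training the Task Models.** Train and freeze the heads as before. The regions are the sets on which their cascade gives each output. They depend only on the heads, so the remaining steps use no data.

**2) Sampling Small Routers.** Given a list $I$ of candidate tasks, draw a bounded number of random $m$-subsets of $I$. For each subset, draw a router from a minimax-optimal mixture of weak routers. Discard the labels of these routers and keep only the partitions defined by their leaves.

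**3) Shrinking the List.** For each combination of leaves, record the tasks in $I$ whose regions can produce it. With suitable draws, every new list is shorter by a constant factor. Repeat from step 2 on each list. Once a list has bounded length, finish by pairwise elimination.

A test instance follows one chain of lists, and its task is never dropped. This is why inaccurate routers combine into an exact one.

## 5. Evaluation on Concrete Classes

### 5.1 Results and Comparison

**Score-Based Heads.** ROW selects the task with the largest score $z_k(x)$, where $z_k$ depends only on the model of task $k$. Its decision regions are separated by the gates $\{z_j\ge z_k\}$, so Corollary 3.4 applies.

Known results identify the case if the gates can be chosen freely. Fixed architectures built from arithmetic, maxima, square roots, $\exp$ and $\mathrm{erf}$ are definable in an o-minimal structure (Wilkie, 1999). For a family of sets definable in such a structure, there is a VC class of cells with the following property. Given any $n>2$ of the sets, boundedly many cells cover the space, and each cell is crossed by at most $n/2$ of them (Chernikov et al., 2020, Fact 2.8 and Theorem 3.1). Recursing on the $\binom T2$ comparisons gives case (I) with these cells as gates.

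**Decision Trees.** Let $\mathcal G$ be any infinite class of binary functions, not necessarily closed. Let $L(n)$ be the worst-case depth needed to determine the values of $n$ given members by querying arbitrary members. Moshkov (2022, Proposition 1) gives two alternatives. Either $L(n)=n$ for all $n$, or the dual VC dimension is finite and

$$\log(n+1)\le L(n)\le c_\varepsilon\log^{1+\varepsilon}n+1\qquad\text{for every }\varepsilon\in(0,1).$$

Theorem 3.3 closes the gap between these bounds.

**Corollary 5.1.** *For every infinite class of binary functions, either $L(n)=n$ for all $n$, or $L(n)=\Theta(\log n)$.*

### 5.2 Ablation of the Assumptions

In both examples, the regions are single points of $\{1,2,\dots\}$.

**The coefficient $d$ cannot be lowered.** Let the gates be the sets of size at most $d$. Then $dj$ tasks have an exact router of depth $j+\lceil\log d\rceil$. So (1) holds for large $j$ with any coefficient smaller than $d$. However, each gate removes at most $d$ tasks from the all-zero path, and exact routing needs depth $(T-1)/d$.

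**Finite VC dimension cannot be dropped.** Let the gates be $\emptyset$ and the sets $A$ with $|A|\le\sqrt{\min A}$. Among any $n\ge2$ points, the largest $\lfloor\sqrt{n/2}\rfloor$ form a gate, so depth $O(\sqrt T)$ suffices. Every gate contains at most $\sqrt T$ of the points $1,\dots,T$. The worst-case depth is therefore $\Theta(\sqrt T)$.

## 6. Conclusion

With gates of bounded capacity, the worst-case cost of task-id prediction is either logarithmic or linear in the number of tasks. The systems of a single size certify the logarithmic case. Allowing a constant error rate, randomization or a closed-world promise does not change which case holds, and learnability of OOD detection does not guarantee the favorable one.

# Appendix

## A. Proofs

Besides the minimax theorem, we use two standard facts. An *atom* of a set of gates is a maximal nonempty set of inputs on which all of them are constant.

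**(F1)** (Sauer's lemma; Assouad, 1983.) The gates have at most $(n+1)^d$ restrictions to any $n$ points, and any $n$ gates have at most $(n+1)^{d^*}$ atoms. One may take $d^*<2^{d+1}$, and symmetrically with $d$ and $d^*$ exchanged.

**(F2)** (Haussler and Welzl, 1987; Blumer et al., 1989.) Consider a collection of events in a finite probability space, with at most $\Pi$ restrictions to any $2r$ outcomes. Draw $r\ge8/\theta$ independent outcomes. The probability that some event of measure greater than $\theta$ contains none of them is at most $2\Pi\,2^{-\theta r/2}$.

### Proof of Theorem 3.3

The case $T=1$ is trivial. Assume first that the regions are finite. We restrict all gates to their union, so there are finitely many routers of each depth. A *transversal* of a set of tasks is a choice of one point $x_k\in R_k$ for each of them.

Choose an integer $M>m$ with

$$4(M+1)^d\,(m/M)^{t+1}\le\frac{\beta}{2m}. \tag{3}$$

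Since $t\ge d$, such an $M$ can be chosen from $d,m,\beta$ alone. If $t\ge2d$, the left side is at most $4(2m^2/M)^d\,m/M$, so $M=\lceil8m^2/\beta\rceil$ works. Put

$$\epsilon=\frac1{2M},\qquad \eta=\frac{\epsilon\beta}{2m}.$$

**(i) Random routers for $m$ tasks.** Fix a set $S$ of $m$ tasks. One player chooses a router of depth less than $m$, and the other chooses a transversal of $S$. The payoff to the first player is

$$u=|\{k\in S:\tau(x_k)=k\}|-t|\tau|-1.$$

A mixed strategy of the second player affects the expected payoff only through its marginals $D_k$. By (1), it has a response with expected payoff at least $\beta$, and any router satisfying (1) has depth less than $m$. By minimax, there is a random router $\tau_S$ of depth less than $m$ with $\mathbb E\,u\ge\beta$ against every transversal of $S$.

Now fix a list $I$ of $N\ge M$ tasks. Draw a uniform $m$-subset $S\subseteq I$, and then draw $\tau=\tau_S$. Define

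$$\rho(x,x')=\Pr[\,x\text{ and }x'\text{ reach different leaves of }\tau\,].$$

In the next two steps we show that every transversal of $I$ satisfies

$$\frac1{N^2}\sum_{j,k\in I}\rho(x_j,x_k)\ \ge\ \eta. \tag{4}$$

**(ii) Unbalanced gates single out few sampled tasks.** Fix a transversal of $I$. A *side* is a set $\{k\in I:g(x_k)=b\}$ with $g\in\mathcal G$ and $b\in\{0,1\}$. It is *light* if it has at most $\epsilon N$ elements. Call $S$ *bad* if some light side contains more than $t$ elements of $S$.

Extend $S$ uniformly at random to an $M$-subset $U\subseteq I$. For each bad $S$, fix a light side $E$ that witnesses this. Given $S$,

$$\mathbb E\,|E\cap(U\setminus S)|\le\epsilon N\,\frac{M-m}{N-m}\le\epsilon M=\frac12 .$$

So with conditional probability at least $1/2$, the set $E\cap U$ lies inside $S$ and has more than $t$ elements.

Next condition on $U$ instead, so that $S$ is a uniform $m$-subset of $U$. By (F1), the sides have at most $2(M+1)^d$ restrictions to $U$. A fixed set with more than $t$ elements lies inside $S$ with probability at most $(m/M)^{t+1}$. Hence

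$$\tfrac12\Pr[S\text{ is bad}]\le2(M+1)^d(m/M)^{t+1}.$$

By (3), $\Pr[S\text{ is bad}]\le\beta/(2m)$.

**(iii) The router splits the whole list.** Call $\tau$ *lopsided* if one leaf receives at least $(1-\epsilon)N$ of the points $x_k$, $k\in I$.

Suppose that $\tau$ is lopsided and $S$ is not bad. For each gate on the path to that leaf, the side that disagrees with the path is light. Every task whose point misses the leaf belongs to one of these sides. So at most $t|\tau|$ tasks of $S$ miss the leaf. Among those that reach it, at most one gets the correct label. Thus $u\le0$.

Since $u\le m$ always, step (i) gives

$$\beta\le\mathbb E\,u\le m\big(\Pr[S\text{ is bad}]+\Pr[\tau\text{ is not lopsided}]\big).$$

Therefore $\tau$ is not lopsided with probability at least $\beta/(2m)$. In that event, each $x_j$ is separated from more than $\epsilon N$ of the points $x_k$. This proves (4).

**(iv) A bounded number of routers suffices.** Apply (F2) with $\theta=\eta/2$ to the events "$\tau$ separates $x$ from $x'$", indexed by pairs of inputs. Any $2r$ of our routers contain fewer than $r2^{m+1}$ gates. Which of them separate $x$ from $x'$ depends only on the atoms of these gates that contain $x$ and $x'$. By (F1), we may take $\Pi=(r2^{m+1})^{2d^*}$. The failure probability in (F2) is then below 1 for some

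$$r=O\Big(\frac{d^*}{\eta}\Big(m+\log\frac{d^*}{\eta}\Big)\Big).$$

So there are routers $\tau_1,\dots,\tau_r$, each of depth less than $m$, such that $\rho(x,x')\le\eta/2$ whenever $x$ and $x'$ reach the same leaf in all of them.

**(v) The list shrinks.** Run these routers on an input $x$, using at most $rm$ gates. Let $I'$ be the set of $k\in I$ such that some point of $R_k$ reaches the same $r$ leaves as $x$. This set depends only on the observed gate values. It contains the task of $x$ if $I$ does.

We claim that $|I'|\le(1-\eta/4)N$. Otherwise, choose such a point $x_k$ for each $k\in I'$, and complete the transversal arbitrarily. Pairs within $I'$ have $\rho\le\eta/2$. The other pairs make up less than an $\eta/2$ fraction of all pairs. The average of $\rho$ is then less than $\eta$, contradicting (4).

Start with all $T$ tasks and repeat. After at most $\lceil(4/\eta)\ln T\rceil$ rounds, fewer than $M$ candidates remain. A gate that separates two candidates eliminates one of them, so fewer than $M$ further gates identify the task. The total depth is at most

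$$B=rm\lceil(4/\eta)\ln T\rceil+M .$$

By (F1), $B\le C\log T$ with $C$ depending only on $d,m,\beta$. If $t\ge2d$, then $1/\eta=O(m^3/\beta^2)$, which gives $C=\tilde O(d^*m^8/\beta^4)$.

**(vi) Infinite regions.** The hypothesis passes to nonempty finite subsets of the regions. So for every finite subset of $\bigcup_kR_k$, some complete tree of depth $B$ is correct on it. These trees form the compact space $\mathcal G^{2^B-1}\times\{1,\dots,T\}^{2^B}$, and correctness at a given point is a closed condition. By the finite intersection property, one tree is correct at all points. ∎

### Proof of Corollary 3.4

Suppose (I) fails. We may assume $\delta\le1$. By Theorem 3.3, Definition 3.1 fails for $m=T$ and $\beta=\delta$. Since the family is closed under deletion, it has a system of $T$ tasks, with distributions, such that

$$\sum_kD_k[\tau(x)=k]<d|\tau|+1+\delta\qquad\text{for every router }\tau.$$

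Given $\tau$ and $q$, put $p_k=D_k[\tau(x)=k,\ \mathrm{cost}_\tau(x)\le q]$. Applying the inequality to $\tau$ truncated at depth $q$ gives $\sum_kp_k\le dq+1+\delta$. Since $0\le p_k\le1$, the sum $\sum_k\pi_kp_k$ is at most the right side of (2). Averaging extends this to randomized routers.

A router with accuracy $a$ therefore satisfies

$$\Pr[\mathrm{cost}_\tau(x)>q]\ \ge\ a-\delta-\sum_{i\le dq+1}\pi_{(i)}. \tag{5}$$

For equal weights, summing over $q\ge0$ bounds the expected cost from below by

$$\int_0^\infty\Big(a-\delta-\frac{1+ds}{T}\Big)_+\,\mathrm ds=\Big(a-\delta-\frac1T\Big)_+^2\frac{T}{2d}.$$

Finally, (I) and (II) together would give $1\le(dC\log T+1)/T+1/2$ for all $T$, which is false. ∎

### Proof of Theorem 3.6

Let $\mathcal F'$ consist of all systems formed by some of the nonempty level sets of a cascade over $\mathcal H$. If $j<k$ or $k=O$, then $h_j$ separates level set $j$ from level set $k$. So $\mathcal F'$ is a family. We show that it is weakly routable.

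Any $m$ level sets are distinguished by the cascade of their own heads, of which there are at most $m$. It thus suffices to compute a cascade of at most $m$ heads with $o(m)$ gates and success probability $1/2$ at every input.

We first test whether some head in a given subset $J$ accepts $x$. For each $i=0,\dots,\lceil\log m\rceil$, repeat the following trial $\lceil2e\ln(2m)\rceil$ times.

1. Keep each head of $J$ independently with probability $2^{-i}$.
2. Form the private regions of the kept heads relative to one another. If all are empty, end the trial. Otherwise, the nonempty ones form a system in $\mathcal F(\mathcal H)$.
3. Run an exact router of depth $O(\log m)$ for that system, and evaluate the head it names.

Answer yes if some named head accepts $x$. A yes answer is always correct.

Suppose $a\ge1$ heads of $J$ accept $x$, and take $i$ with $2^{i-1}<a\le2^i$. Exactly one of them is kept with probability $a2^{-i}(1-2^{-i})^{a-1}\ge1/(2e)$, where the probability is 1 if $i=0$. In that event $x$ lies in the private region of that head, and the trial finds it. So the test errs with probability at most $1/(2m)$.

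Binary search over prefixes computes the cascade with at most $\lceil\log(m+1)\rceil\le m$ tests. It has error at most $1/2$ and depth $O(\log^4m)$. For any distributions, some fixing of the random choices gives $\sum_kD_k[\tau(x)=k]\ge m/2$. For large $m$, this yields (1) with $t=d$ and $\beta=1$.

The level sets of a cascade cover $\mathcal X$. By Theorem 3.3, every cascade of $n$ heads is therefore computed everywhere by a router of depth at most $C'\log(n+1)$.

Now run these routers for the prefixes of length $\min(T,2^{2^j})$, $j=0,1,\dots$. Stop at the first output other than $O$, or after the full cascade. Stage $j$ costs at most $C'2^{j+1}$, so stages $0,\dots,j$ cost at most $C'2^{j+2}$. If we stop at stage $j\ge1$ with output $k$, then $k>2^{2^{j-1}}$, and the cost is at most $8C'\log(k+1)$. This bound also holds for $j=0$. For output $O$, the same argument applies with $T$ in place of $k$. ∎

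### Proof of Corollary 3.7

Order the heads by decreasing weight. Their cascade is correct on the private regions, so $Q(\pi)\le\mathrm{Guess}(\pi)$.

The leaves of any router form a prefix code. If the error is zero, the leaf determines the task. Shannon's bound then gives $Q(\pi)\ge\mathrm{Ent}(\pi)$.

In case (I), apply Theorem 3.6 to the ordered cascade. Since $k\le1/\pi_{(k)}$, the expected cost is at most $C\sum_k\pi_{(k)}\log(k+1)\le C(1+\mathrm{Ent}(\pi))$.

In case (II), sum (5) with $a=1$ over $q=0,\dots,T-1$. This gives

$$Q(\pi)\ge\sum_k\pi_{(k)}\Big\lceil\frac{k-1}{d}\Big\rceil-T\delta\ge\frac{\mathrm{Guess}(\pi)-1}{d}-T\delta .$$

Let $\delta\to0$. ∎

### Proof of Theorem 3.8

Let $\mathcal X$ be the disjoint union of the planes $\mathbb F_p^2$ over all primes $p$. Let $\mathcal H$ consist of the non-vertical lines, the singletons and the empty set. Two points lie on at most one line, so the VC dimension is 2.

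**(i)** For each task, output the smallest member of $\mathcal H$ that contains the sample. It is contained in the true head, so it rejects all other tasks. Among $n+1$ samples of the task, at most two are rejected by the head learned from the other $n$. By symmetry, the expected error is at most $2/(n+1)$.

**(ii)** Fix $\mathcal G$, $q\ge1$ and $T=2dq+2$. We construct a system of $T$ tasks with no exact router of depth at most $q$. As $q$ is arbitrary, this excludes (I), and Corollary 3.4 gives (II).

A *cell* is a subset of $\mathbb F_p^2$ obtained by fixing the values of at most $q$ gates. By (F1), there are $O(p^{2dq})$ cells as $p\to\infty$. Call a cell $A$ *large* if $|A|\ge2^{-q}p^2$.

Let $\ell$ be a uniformly random non-vertical line. Its heights at distinct abscissas are uniform and pairwise independent. So for a large cell $A$, the count $|A\cap\ell|$ has mean $\mu=|A|/p\ge2^{-q}p$ and variance at most $\mu$. Once $2^{-q}p\ge2T$, Chebyshev's inequality gives

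$$\Pr[\,|A\cap\ell|<T\,]\le4/\mu\le2^{q+2}/p .$$

Draw $T$ independent lines. The probability that some large cell meets $2dq+1$ of them in fewer than $T$ points each is at most

$$O(p^{2dq})\cdot2^T\,(2^{q+2}/p)^{2dq+1}=O(1/p).$$

For large $p$, we can therefore fix $T$ distinct lines such that every large cell meets at least $T-2dq=2$ of them in at least $T$ points each.

Each line has at most $T-1$ points outside its private region. Hence the private regions form a system, and every large cell meets two of them. A router of depth at most $q$ has at most $2^q$ leaves, so the cell of some leaf is large. That router is not exact. ∎

### Proof of Corollary 5.1

Assume Moshkov's second alternative. Then $d^*$ is finite, and so is $d$ by (F1). Since $L(n)=o(n)$, we can fix $m$ with $m\ge d\,L(m-1)+2$.

The atoms of $n$ given gates form a system with $T\le(n+1)^{d^*}$ regions. Any $m$ atoms are distinguished by at most $m-1$ of the given gates: repeatedly add a gate that separates two atoms not yet distinguished. So any $m$ atoms have an exact router of depth at most $L(m-1)$.

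Fix one such router for each set of $m$ atoms. Let $\mathcal G_0$ consist of their gates and the $n$ given ones. This class is finite, hence closed, and has VC dimension at most $d$. The system is $(m,d,1)$-routable over $\mathcal G_0$.

Theorem 3.3 gives a tree that identifies the atom, and so all $n$ values, with depth at most $Cd^*\log(n+1)$. Here $C$ depends only on $d$ and $m$. Moshkov's lower bound $\log(n+1)$ completes the proof. ∎

## B. Required Memory

The router in Theorem 3.6 has at most $(T+1)^C$ gates. Memory can be traded against cost by compiling each completed block of $b$ consecutive heads once and never changing it. Running the blocks in order, followed by the remaining heads, still computes the cascade exactly. This stores at most $(T/b)(b+1)^C+b$ gates and evaluates at most $(T/b)\,C\log(b+1)+b$. Taking $b=\lceil T^\alpha\rceil$ with $0<\alpha\le1/2$ gives memory $T^{1+O(\alpha)}$ and cost $O(T^{1-\alpha}\log T)$.

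## C. Limitations

The results count gate evaluations. We do not claim that the routers can be constructed efficiently, and we have not optimized the constants or run experiments. Case (II) is a worst-case statement about a family, so particular tasks in it may be easy. It remains open to describe intrinsically the head classes $\mathcal H$ for which some gate class gives case (I).
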